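# Consensus over Weighted Digraphs: A Short Proof of the Gain Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus protocol is considered over a digraph with positive weights and a globally reachable node, with a constant real perturbation on one edge weight. Mukherjee and Zelazo showed that consensus persists while the magnitude of the perturbation is below the gain margin of an associated transfer function. A short, self-contained proof of this theorem is given. It rests on two extremal choices: a pair of nodes whose states are farthest apart, and the most negative real value of the transfer function on the closed right half plane. The exact limits for acyclic digraphs in this class and for the directed cycle are also derived. A three-node example illustrates the general bound.

## I. Introduction

A consensus network can often tolerate a negative weight on one edge. For undirected graphs, the tolerance is governed by effective resistance [1]. For digraphs with positive weights and a globally reachable node, Mukherjee and Zelazo [2, Theorem 1] bounded it by a gain margin. They evaluated the bound for acyclic digraphs and for cycles, and later extended the study to double integrators [3]. The proof in [2] imports the eigenvalue location and the rank of the graph Laplacian. It then analyses the null space of an edge Laplacian, reduces both matrices by similarity, and applies the Nyquist criterion.

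The closest later work, and the simplest earlier argument known to the present author, is that of Ahmadizadeh, Shames, Martin and Nešić [4, Theorem 2], who treat a wider class of graphs and perturbations. They remove the constant vectors directly, as is also done below, and follow the eigenvalues by continuity until one meets the imaginary axis. Nominal stability is a hypothesis of their theorem. To recover the result of [2], it must be combined with the spectral theorem for directed Laplacians. A standard proof of that theorem, as in [5], has separate steps for the nonzero eigenvalues, the kernel, the algebraic multiplicity of zero, and the decomposition into strongly connected components.

In this paper those four steps are replaced by one equation, written at a farthest pair of nodes. The margin is then obtained from one extremal value of the transfer function, without following eigenvalues or counting encirclements. Apart from elementary linear algebra and analysis, the proof uses only the open mapping theorem. It covers perturbations of both signs and any number of phase crossovers, and it shows that the bound is sharp.

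The theorems are known, and the contribution is the proof. Both extremal choices adapt classical ideas. The largest difference between two states underlies ergodicity coefficients (see [6]) and the max–min Lyapunov function for consensus [7]. Passing from the right half plane to its boundary by a maximum principle is familiar in robust control [8]. The triangular form used for acyclic digraphs is standard, and the limit for the cycle goes back to Sinha and Ghose [9].

Section II proves the one property of the Laplacian that is needed. Section III proves the gain margin theorem and treats the two special families. An example follows in Section IV, and conclusions in Section V.

*Notation:* The digraph $\mathcal G$ has nodes $1,\dots,n$, with $n\ge2$, and no self-loops. The weight of an edge $u\to v$ is $w_{uv}$, and $w_{uv}=0$ if there is no such edge. The weighted out-degree is $d_u=\sum_k w_{uk}$. A vector is *constant* if all its entries are equal. The standard basis of $\mathbb R^n$ is $q_1,\dots,q_n$. The closed right half plane is $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s\ge0\}$, and $j=\sqrt{-1}$.

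## II. Directed Weighted Laplacian

A node is *globally reachable* if every other node has a directed path to it. Such a node exists exactly when $\mathcal G$ has a rooted in-branching, which is the hypothesis used in [2]. The Laplacian $L$ is defined by

$$(Lx)_u=\sum_k w_{uk}(x_u-x_k).$$

It annihilates constant vectors.

### A. The Laplacian: A Farthest-Pair Property

**Lemma 1.** *Let $\mathcal G$ have positive weights and a globally reachable node $r$. If $s\in\mathbb H$, $x\in\mathbb C^n$ and $(sI+L)x$ is constant, then $x$ is constant.*

*Proof.* Suppose that $x$ is not constant, and choose two entries at maximal distance in $\mathbb C$. The hypothesis is preserved when $x$ is shifted by a constant vector or multiplied by a complex scalar, so these entries may be taken to be $1$ and $0$. Then $|x_k|\le1$ and $|1-x_k|\le1$ for every $k$. Hence each of the numbers $1-x_k$ and $x_k$ is either zero or has positive real part.

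Let $u,v$ be any nodes with $x_u=1$ and $x_v=0$. Subtracting entry $v$ of $(sI+L)x$ from entry $u$ gives

$$s+\sum_k w_{uk}(1-x_k)+\sum_k w_{vk}\,x_k=0. \tag{1}$$

Every term has nonnegative real part, so all these real parts vanish. Thus an edge leaving a node of value $1$ ends at a node of value $1$, and an edge leaving a node of value $0$ ends at a node of value $0$. Following paths from $u$ and from $v$ to $r$ gives both $x_r=1$ and $x_r=0$, a contradiction. ∎

### B. The Laplacian: Factorisation

Let $T$ be any real $(n-1)\times n$ matrix whose null space consists of the constant vectors. One choice is $Tx=(x_u-x_n)_{u<n}$. Since $T$ is onto, every linear map that annihilates constants factors uniquely through $T$. For a fixed edge $a\to b$, define the matrix $K$, the column $B$ and the row $C$ by

$$KT=TL,\qquad B=Tq_a,\qquad CT=(q_a-q_b)^\top. \tag{2}$$

In particular, $CB=1$.

## III. Robust Stability with One Uncertain Edge

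Let the weight of the edge $a\to b$ be changed to $w_{ab}+\delta$, where $\delta\in\mathbb R$. The protocol becomes

$$\dot x=-L_\delta x,\qquad L_\delta=L+\delta\,q_a(q_a-q_b)^\top. \tag{3}$$

By (2), the disagreement $z=Tx$ satisfies

$$\dot z=-K_\delta z,\qquad K_\delta=K+\delta BC. \tag{4}$$

The protocol is called *stable* if (4) is asymptotically stable, that is, if $sI+K_\delta$ is invertible for every $s\in\mathbb H$. This is the same as reaching consensus from every initial state. Indeed, consensus forces $z\to0$. Conversely, if (4) is asymptotically stable, then $z$ decays exponentially, and so does $\dot x$, which is a linear function of $z$. Hence $x$ converges to a constant vector.

### A. Gain Margin Analysis

The transfer function seen by the perturbation and its gain margin are

$$M(s)=-C(sI+K)^{-1}B, \tag{5}$$

$$GM=\inf\left\{\frac1{|M(j\omega)|}:\ \omega\in\mathbb R,\ M(j\omega)\in(-\infty,0)\right\}. \tag{6}$$

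The function $M$ does not depend on $T$. Any other choice has the form $ST$ with $S$ invertible, and it replaces $(K,B,C)$ by $(SKS^{-1},SB,CS^{-1})$.

These are the objects studied in [2]. In the notation of that paper, $L=\mathcal AWE^\top$ and $E=E_\tau R$, where $E_\tau$ is the incidence matrix of an in-branching, and $P_i$ selects the uncertain edge. The choice $T=E_\tau^\top$ gives $K=E_\tau^\top\mathcal AWR^\top$, $B=E_\tau^\top\mathcal AP_i$ and $C=P_i^\top R^\top$. Then (4) and (5) are equations (10) and (13) of [2].

**Theorem 1.** *Let $\mathcal G$ have positive weights and a globally reachable node. Then $0<GM<\infty$, and the protocol (3) is stable for every $\delta>-GM$. In particular, it is stable whenever*

$$|\delta|<GM.$$

*At $\delta=-GM$ it is not stable, and $K_\delta$ has an eigenvalue on the imaginary axis.*

The proof uses the open mapping theorem [10, Ch. 10]: a nonconstant holomorphic function on a connected open subset of $\mathbb C$ maps open sets to open sets.

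*Proof.* First let $\delta\ge0$, so that all weights remain positive. If $s\in\mathbb H$ and $(sI+K_\delta)Tx=0$, then $(sI+L_\delta)x$ is constant, and Lemma 1 gives $Tx=0$. Hence the protocol is stable. The case $\delta=0$ shows that $sI+K$ is invertible on $\mathbb H$, so $M$ has no pole there.

Now let $\delta<0$ and $s\in\mathbb H$. Any null vector of $sI+K+\delta BC$ is a multiple of the nonzero vector $y=(sI+K)^{-1}B$, and $(sI+K_\delta)y=(1-\delta M(s))B$. Therefore

$$sI+K_\delta\ \text{is singular}\iff M(s)=1/\delta. \tag{7}$$

As $|s|\to\infty$, $sM(s)\to-CB=-1$. So $M$ is nonconstant, vanishes at infinity, and is negative for large positive $s$. The set $M(\mathbb H)\cup\{0\}$ is thus compact, and its smallest real element is a negative number $\mu=M(s_0)$ with $s_0\in\mathbb H$.

If $\operatorname{Re}s_0>0$, the open mapping theorem would place a disc about $\mu$ inside $M(\mathbb H)$, contradicting minimality. Hence $s_0$ is on the imaginary axis, and (6) gives $GM=-1/\mu$.

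For $-GM<\delta<0$, the number $1/\delta$ is smaller than $\mu$, so it is not a value of $M$ on $\mathbb H$. By (7), the protocol is stable. For $\delta=-GM$, (7) shows that $s_0I+K_\delta$ is singular. ∎

*Remark.* The equivalence (7) holds equally for $\delta>0$, where the protocol is stable. So $M$ takes no positive real value on $\mathbb H$, and (6) is unchanged if crossings of the positive real axis are also counted.

This completes the proof of the main theorem. The margin is next evaluated for the two families considered in [2].

### B. Uncertain Directed Acyclic Graphs

In [2], this case is handled by repeated Sherman–Morrison updates and two lemmas on signed paths. In node coordinates, the limit can be read from a diagonal.

**Theorem 2.** *Let $\mathcal G$ be acyclic, with positive weights and a globally reachable node. The protocol (3) is stable if and only if $d_a+\delta>0$. Moreover, $M(s)=-1/(s+d_a)$, so that $GM=1/|M(0)|=d_a$.*

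*Proof.* Number the nodes so that every edge leads to a larger label. Node $n$ has no outgoing edge, so it must be the globally reachable node, and $d_u>0$ for all $u<n$. Take $Tx=(x_u-x_n)_{u<n}$.

The matrix $L_\delta$ annihilates constants and has a zero last row. Hence $K_\delta$ is its leading $(n-1)\times(n-1)$ block. This block is upper triangular, with diagonal entry $d_a+\delta$ at $a$ and $d_u$ at every other $u$. The stability criterion follows.

Back substitution in $(sI+K)y=B$ gives $y_u=0$ for $u>a$ and $y_a=1/(s+d_a)$. Since $b>a$, it follows, with the convention $y_n=0$, that $M(s)=y_b-y_a=-1/(s+d_a)$. ∎

### C. Uncertain Cycle Digraph

Let the edges be $k\to k+1$, with indices modulo $n$ and weights $w_k$, and let the edge leaving $a$ be perturbed. In [2], the phase crossover is stated to occur at $\omega=0$. A comparison of moduli justifies this below.

**Theorem 3.** *For the directed cycle with positive nominal weights, put $\rho=\sum_{k\ne a}1/w_k$. The protocol (3) is stable if and only if*

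$$\delta>-w_a-\frac1\rho. \tag{8}$$

*Proof.* Let $\tilde w_k$ denote the perturbed weights and put $p(s)=\det(sI+K_\delta)$. The map $L_\delta$ is zero on the constants and is represented by $K_\delta$ modulo constants. Hence

$$s\,p(s)=\det(sI+L_\delta)=\prod_k(s+\tilde w_k)-\prod_k\tilde w_k,$$

since only the identity and the cyclic permutation contribute to the determinant. Comparing coefficients of $s$ gives

$$p(0)=\bigl(1+(w_a+\delta)\rho\bigr)\prod_{k\ne a}w_k. \tag{9}$$

For real $\omega\ne0$, $|j\omega+\tilde w_k|>|\tilde w_k|$ for every $k$, so $p(j\omega)\ne0$. The imaginary-axis eigenvalue that Theorem 1 provides at $\delta=-GM$ is therefore $0$. By (9), $GM=w_a+1/\rho$, and Theorem 1 gives stability under (8).

If (8) fails, then $p(0)\le0$. The real monic polynomial $p$ then has a root in $[0,\infty)$, so the protocol is not stable. ∎

If each edge is given resistance $1/w_k$, then $\rho$ is the series resistance of the unperturbed edges. The perturbed weight must exceed the negative of their equivalent conductance.

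## IV. Illustrative Example

In both special families, the margin is attained at zero frequency. This can fail with only three nodes. Take the edges $1\to2$, $2\to1$ and $1\to3$, with unit weights, and perturb $1\to2$. Node $3$ is globally reachable. With $z=(x_1-x_3,\ x_2-x_3)^\top$,

$$K_\delta=\begin{bmatrix}2+\delta&-1-\delta\\-1&1\end{bmatrix},\qquad M(s)=-\frac{s}{s^2+3s+1}.$$

Here $M(0)=0$, while $-1/M(j\omega)=3+j(\omega-1/\omega)$ for $\omega\ne0$. The phase crossovers are at $\omega=\pm1$, and $GM=3$. This agrees with

$$\det(sI+K_\delta)=s^2+(3+\delta)s+1.$$

The protocol is stable exactly when $\delta>-3$, and at $\delta=-3$ any nonzero disagreement oscillates without decay.

## V. Conclusions

For digraphs with positive weights and a globally reachable node, the gain margin bound on one uncertain edge follows from two extremal arguments. The farthest-pair equation (1) settles the nominal system and every increase of the weight. The most negative real value of $M$ on the closed right half plane gives the first decrease at which consensus is lost. No edge Laplacian theory, Nyquist criterion or prior spectral theorem for Laplacians is required. For $\delta<-GM$, loss of stability was proved for the acyclic and cycle digraphs, and no claim is made for general digraphs.
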